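\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}{Definition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nbd}{\mathcal{U}}
\newcommand{\ent}{\mathcal{H}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Lip}{Lip}

\title{Sensitivity analysis of infinitely deep denoising autoencoders:\\
sharp exponents for learning the backward heat flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuous denoising autoencoder (DAE) of Sonoda and Murata is an infinitely deep network that moves its own training data along the backward heat flow. They reported that training is sensitive to small perturbations of the data. We determine how sensitive the continuous DAE is. If the flow survives until time $T$, classical theory suggests that a perturbation of size $\eps$ changes the transport map at time $t$ by $\eps^{1-t/T}$. We show that the true exponent departs from this value in both directions. In fixed dimension, for data with Gaussian tails, it is an explicit ratio $\theta$ of inverse hyperbolic tangents, with $1-t/T<\theta<1$. It depends on the data only through their tails, and the minimax rate for learning the map from $n$ samples is $n^{-\theta/2+o(1)}$. When the dimension is large compared with $\log(1/\eps)$, curvature takes over from the tails, and we again find the sharp exponent. For isotropic normal data, it is the fraction of the entropy decrease that is still to come. For data that are not log-concave, it can be arbitrarily small, even though the score is Lipschitz at all times.
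\end{abstract}

\section{Introduction}

An ideal model of a deep network is useful for learning only if data can determine it. In this paper, we ask how well data determine the infinitely deep denoising autoencoder (DAE).

\citet{SM17,SM19} regarded a Gaussian DAE as a transport map and composed many of them, each trained on the output of the previous one. As the ideal limit, they defined the \emph{continuous DAE} $\varphi_t$ of a data distribution $\mu_0$ on $\RR^m$ to be the flow of
\begin{align}
\frac{\dd}{\dd t}x(t)=\nabla\log\mu_t(x(t)),\qquad \mu_t=\varphi_{t\sharp}\mu_0. \label{eq:cdae}
\end{align}
The pushforward $\mu_t$ solves the backward heat equation $\partial_t\mu_t=-\triangle\mu_t$, which is the Wasserstein gradient flow that decreases the entropy $\ent[\mu]=-\int\mu\log\mu$. Their discussion points out that this is an inverse problem, and it mentions experiments in which small changes of the training data had large effects. The effect was not quantified.

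Suppose that the flow exists until time $T$, and normalize $T=1/2$. Write $s=1-t/T$ for the fraction of time that remains. We find that in fixed dimension a perturbation of size $\eps$ changes $\varphi_t$ by at most $\eps^{\theta+o(1)}$, and sometimes by that much, where
\begin{align}
\theta=\theta(a,s):=
\artanh\Big(\frac{s(1+a)}{(a+s)\sqrt{1+2a}}\Big)\Big/\artanh\Big(\frac{1}{\sqrt{1+2a}}\Big), \label{eq:theta}
\end{align}
and $a$ is the variance of the Gaussian tail of $\mu_T$. No training algorithm can beat the rate $n^{-\theta/2+o(1)}$, and an explicit algorithm attains it. A shallow DAE is learned at the rate $n^{-1/2}$, so infinite depth has a polynomial cost.

In high dimension the cost is greater. Under the curvature bound $\nabla^2\log\mu_T\preceq\kappa I$ with $\kappa<1$, the best exponent that holds in all dimensions is
\begin{align}
\vartheta=\vartheta(\kappa,s):=\frac{\log(1-\kappa s)}{\log(1-\kappa)}, \label{eq:vartheta}
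\end{align}
and examples of dimension $O(\log(1/\eps))$ come arbitrarily close to it. When $\kappa>0$, this exponent is smaller than the classical exponent $s$.

Section~\ref{sec:cdae} formulates the problem. Section~\ref{sec:fixed} treats fixed dimension. Section~\ref{sec:high} treats high dimension and locates the crossover between the two regimes. Proofs are in the appendices.

\subsection{A minimum introduction to conditional stability}

The backward heat equation amplifies the frequency $\xi$ by $e^{t|\xi|^2}$, so its solution does not depend continuously on the initial value. Continuity is restored by an a priori bound at a later time $T$. The function $t\mapsto\log\|\mu_t-\wt\mu_t\|_{L^2(\dd x)}$ is convex, and hence
\begin{align*}
\|\mu_t-\wt\mu_t\|_{L^2}\le\|\mu_0-\wt\mu_0\|_{L^2}^{1-t/T}\,\|\mu_T-\wt\mu_T\|_{L^2}^{t/T}.
\end{align*}
Estimates of this kind go back to \citet{John55} and \citet{AN67}. The inequality is nearly attained by long wave trains. However, a long wave train need not fit under a given probability density, and the $L^2(\dd x)$ norm does not measure how hard a perturbation is to detect. These two facts are responsible for our results.

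\subsection{Related works}

Recovering $\mu_T$ from samples of $\mu_0$ is Gaussian deconvolution, which has logarithmic rates \citep{Fan91}. For $t<T$, the density $\mu_t$ is supersmooth, and Fourier estimators recover it with error $n^{-s/2}$ up to logarithms \citep{Lacour06}; see also \citet{BT08}. This is the endpoint $a=\infty$ of \eqref{eq:theta}, and we do not claim that endpoint as new.

Two works are closest to ours in technique. \citet{PW21} perturbed a normal prior by Hermite functions to bound the regret of the shallow empirical Bayes denoiser; \citet{Kim14} had used Hermite perturbations for normal mixtures. We use this system at the observed noise level, and obtain \eqref{eq:theta} by following it to the unobserved levels. \citet[Theorem~2.4]{KP21} proved logarithmic convexity in $L^2(\mu_t)$ for log-concave data. Theorem~\ref{thm:free} adds a curvature term to their calculation and passes from densities to maps. Our main contribution in Section~\ref{sec:high} is the matching examples.

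The flow \eqref{eq:cdae} is also the heat flow map of \citet{KM12} and the probability flow of diffusion models \citep{Song21}. Its stability and sample complexity have been studied with the clean distribution as the input \citep{CEP26,CL25}, so that the heat equation is solved in the well-posed direction. Methods that start from noisy data appear in \citet{Daras24}, \citet{Smart26} and \citet{Kruse26}. To our knowledge, neither \eqref{eq:theta} nor the optimality of \eqref{eq:vartheta} has appeared before.

\section{Continuous DAE}\label{sec:cdae}

\subsection{Training data}

Let $\gamma_r$ be the density of $\mathcal N(0,rI)$. We consider data $\mu_0=\rho*\gamma_{2T}$, where $\rho=\mu_T$ is a probability measure, called the \emph{terminal distribution}. These are the data whose backward heat flow exists on $[0,T)$. By scaling, we take $T=1/2$. Throughout, $0<t<1/2$ is fixed, and
\begin{align*}
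s:=1-2t,\qquad p_r:=\rho*\gamma_r,\qquad\text{so that}\quad \mu_0=p_1,\quad\mu_t=p_s.
\end{align*}
For general $T$, replace $s$ by $1-t/T$, the variance $a$ by $a/(2T)$, and the constants $\kappa,L$ below by $2T\kappa,2TL$.

Let $z\sim\rho$ and $y\sim\mathcal N(z,rI)$. Then $r\nabla\log p_r(y)=\EE[z-y\mid y]$ and $\EE[e^{|z-y|^2/2r}\mid y]=\gamma_r(0)/p_r(y)$. If $\rho(|z|\le R)\ge1/4$, Jensen's inequality gives
\begin{align}
r^2|\nabla\log p_r(y)|^2\le(|y|+R)^2+2r\log4. \label{eq:growth}
\end{align}
Thus the score is smooth and grows at most linearly, and $\varphi_t$ is a diffeomorphism that pushes $\mu_0$ to $\mu_t$.

\subsection{Perturbation of training data}

As in the classical theory, we impose an a priori bound at the terminal time.

\begin{dfn}
The \emph{neighborhood} $\nbd$ of $\mu_0=\rho*\gamma_1$ consists of all $\wt\mu_0=\wt\rho*\gamma_1$ with $\wt\rho=(1+g)\rho$, $|g|\le1/2$ and $\int g\,\dd\rho=0$. Objects that belong to $\wt\mu_0$ carry a tilde.
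\end{dfn}

We measure perturbations by the Hellinger distance $H(\mu,\wt\mu)=\|\sqrt\mu-\sqrt{\wt\mu}\|_{L^2}$ or by the Wasserstein distance $W_2$. For a ball $B$, we write $\|\cdot\|_B$ for the supremum norm on $B$.

Sonoda and Murata single out data whose score is Lipschitz. If $\mu_0$ has this property on $[0,t]$, then so does every member of $\nbd$. Indeed, $\nabla^2\log p_r=r^{-2}\mathrm{Cov}[z\mid y]-r^{-1}I$, and the perturbation increases the posterior covariance by a factor of at most $3$. Hence our lower bounds do not rely on irregular perturbations.

All of the lower bounds use the following consequence of $\mu_t=\varphi_{t\sharp}\mu_0$. If $F$ is bounded and Lipschitz, and $F\circ\varphi_t$ and $F\circ\wt\varphi_t$ vanish outside a set $A$, then
\begin{align}
\int F\,\dd(\wt\mu_t-\mu_t)\le\Lip(F)\int_A|\wt\varphi_t-\varphi_t|\,\dd\mu_0+\|F\|_\infty\|\wt\mu_0-\mu_0\|_{L^1}. \label{eq:test}
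\end{align}
To see this, write the left side as $\int(F\circ\wt\varphi_t-F\circ\varphi_t)\,\dd\mu_0+\int F\circ\wt\varphi_t\,\dd(\wt\mu_0-\mu_0)$.

\subsection{Example: shallow DAE}

The shallow DAE is $x\mapsto x+t\,(\nabla\gamma_t*\mu_0)(x)/(\gamma_t*\mu_0)(x)$. Its numerator and denominator are integrals of bounded Lipschitz functions against $\mu_0$. On a ball, it therefore changes by $O(\eps)$ under a perturbation of size $\eps$, and it can be learned at the rate $n^{-1/2}$. Its exponent is $1$.

\section{Sensitivity in fixed dimension}\label{sec:fixed}

\subsection{Tail variance}

\begin{dfn}
The distribution $\rho$ has \emph{tail variance} $a\in[0,\infty]$ if the following hold.
\begin{enumerate}
\item[(T1)] $\int e^{|z|^2/2a'}\dd\rho<\infty$ for every finite $a'>a$.
\item[(T2)] For every $0<a'<a$, there are orthonormal coordinates $z=(z_1,z')$, a number $R$, and a nonzero finite measure $\eta$ on $\RR^{m-1}$ such that $\rho\ge1_{|z_1|>R}\,\gamma_{a'}(z_1)\,\dd z_1\,\eta(\dd z')$.
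\end{enumerate}
\end{dfn}

When $m=1$, $\eta$ is a positive constant. For a finite mixture of normal distributions, $a$ is the largest eigenvalue among the covariance matrices. Compactly supported distributions have $a=0$, and Laplace and Student distributions have $a=\infty$. Changing $\rho$ on a bounded set does not change $a$.

For $0<a<\infty$ and $0<s<1$, the exponent \eqref{eq:theta} satisfies
\begin{align}
s<\frac{\log(1+s/a)}{\log(1+1/a)}<\theta(a,s)<1. \label{eq:order}
\end{align}
The outer inequalities follow from concavity and monotonicity. For the middle one, put $x=\log(1+s/a)$ and $c=(1+a)/\sqrt{1+2a}$. The numerator of $\theta$ is $f(x)=\artanh(c(1-e^{-x}))$, and $(c/f')'=c^2e^{-x}-(c^2-1)e^x$ is positive for $s<1$. So $f$ is strictly concave, with $f(0)=0$. We extend $\theta$ continuously by $\theta(0,s)=1$ and $\theta(\infty,s)=s$.

\subsection{Exact exponent and minimax rate}

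\begin{thm}\label{thm:fixed}
Let $\rho$ have tail variance $a\in(0,\infty]$, let $B\subset\RR^m$ be any ball, and let $\theta=\theta(a,s)$. For $d=H$ and for $d=W_2$,
\begin{align}
\sup\big\{\|\wt\varphi_t-\varphi_t\|_B:\ \wt\mu_0\in\nbd,\ d(\mu_0,\wt\mu_0)\le\eps\big\}=\eps^{\theta+o(1)},\qquad\eps\to0. \label{eq:modulus}
\end{align}
Moreover, if $\wh\varphi$ ranges over all estimators based on $n$ independent samples from $\wt\mu_0$, then
\begin{align}
\inf_{\wh\varphi}\ \sup_{\wt\mu_0\in\nbd}\ \EE\|\wh\varphi-\wt\varphi_t\|_B=n^{-\theta/2+o(1)},\qquad n\to\infty. \label{eq:minimax}
\end{align}
The upper bounds need only (T1), and they also hold for $a=0$. The lower bounds need only (T2).
\end{thm}

The proof is given in Appendices~\ref{app:hermite}--\ref{app:lower}. The theorem applies to each individual data distribution that has a tail variance. Although the loss concerns only trajectories that start in $B$, the exponent is decided at infinity. The perturbations in the lower bound can even be chosen so that $\wt\rho=\rho$ on any prescribed ball.

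The rate \eqref{eq:minimax} is also the minimax rate over the whole class $\{\rho:\int e^{|z|^2/2a}\dd\rho\le M\}$, for $0<a<\infty$ and $M>1$. The upper bound in Appendix~\ref{app:upper} is uniform over this class. For the lower bound, the class contains the neighborhood of $(1-c)\delta_0+c\gamma_{a'}$ whenever $a'<a$ and $c>0$ is small enough.

\subsection{Example: bivariate normal data}

\citet{SM17} plot trajectories for $\mu_0=\mathcal N(0,\mathrm{diag}[2,1])$, which becomes singular at $T=1/2$. Here $a=1$. Halfway to the singularity,
\begin{align*}
\theta=\artanh\big(2/\sqrt{27}\big)\big/\artanh\big(1/\sqrt3\big)=0.616\ldots
\end{align*}
Thus, over the neighborhood of these data, the best possible error for the trajectories is about $n^{-0.308}$. The Fourier bound gives $n^{-0.25}$.

\section{Sensitivity in high dimension}\label{sec:high}

The terms $o(1)$ in Theorem~\ref{thm:fixed} depend on $m$. We now ask for estimates that do not.

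\begin{thm}\label{thm:free}
Suppose that $\nabla^2\log\mu_\tau\preceq\Lambda(\tau)I$ for $0\le\tau<1/2$, with $\Lambda$ continuous on $[0,1/2]$. Put
\begin{align*}
\vartheta_\Lambda:=\int_t^{1/2}e^{-2\int_0^\tau\Lambda}\,\dd\tau\Big/\int_0^{1/2}e^{-2\int_0^\tau\Lambda}\,\dd\tau .
\end{align*}
Then, in every dimension and for every $\wt\mu_0\in\nbd$,
\begin{align*}
\|\wt\varphi_t-\varphi_t\|_{L^2(\mu_0)}\le\sqrt5\;e^{\int_0^t\max(\Lambda,0)}\,H(\mu_0,\wt\mu_0)^{\vartheta_\Lambda}.
\end{align*}
\end{thm}

The proof is given in Appendix~\ref{app:free}. Two choices of $\Lambda$ are of interest. If $\nabla^2\log\rho\preceq\kappa I$ with $\kappa<1$, then the posterior at noise level $r\le1$ is $(1/r-\kappa)$-strongly log-concave. Its covariance is at most $(1/r-\kappa)^{-1}I$ \citep{BL76}, so
\begin{align}
\nabla^2\log p_r\preceq\frac{\kappa}{1-\kappa r}\,I. \label{eq:riccati}
\end{align}
This gives $\vartheta_\Lambda=\vartheta(\kappa,s)$, with $\vartheta(0,s):=s$. If instead the score is $L$-Lipschitz at all times, we can take $\Lambda\equiv L$, which gives
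\begin{align*}
\vartheta_L=\frac{e^{Ls}-1}{e^{L}-1}.
\end{align*}
For $\kappa>0$ and $L>0$, both exponents are smaller than $s$. The next theorem shows that this loss is real.

\begin{thm}\label{thm:examples}
Let $\delta>0$. In each of the following cases, there are a density $\rho_1$ on $\RR$ and a constant $C$ with this property. For all small $\eps$ and all $m\ge C\log(1/\eps)$, the data $\mu_0=\rho_1^{\otimes m}*\gamma_1$ have a neighbor $\wt\mu_0\in\nbd$ with
\begin{align}
H(\mu_0,\wt\mu_0)\le\eps,\qquad\|\wt\varphi_t-\varphi_t\|_{L^1(\mu_0)}\ge\eps^{\vartheta+\delta}. \label{eq:bad}
\end{align}
\begin{enumerate}
\item[(a)] Given $\kappa<1$, we have $(\log\rho_1)''\le\kappa$ and $\vartheta=\vartheta(\kappa,s)$. If $\kappa<0$, then $\rho_1=\gamma_{-1/\kappa}$.
\item[(b)] Given $L>0$, the score of $\mu_\tau$ is $L$-Lipschitz for $0\le\tau\le1/2$, and $\vartheta=\vartheta_{L/2}$. Here $\rho_1$ is a mixture of two normal densities.
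\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:examples}. By (a), the exponent \eqref{eq:vartheta} is optimal for every $\kappa<1$. It tends to $0$ as $\kappa\uparrow1$, so no dimension-free H\"older estimate holds for $\kappa\ge1$.

\subsection{Example: normal data and entropy}

Let $\rho=\mathcal N(0,aI_m)$, so that $\kappa=-1/a$. Since $\ent[\mu_t]=\frac m2\log(a+s)+\mathrm{const}$,
\begin{align*}
\vartheta=\frac{\log(1+s/a)}{\log(1+1/a)}=\frac{\ent[\mu_t]-\ent[\mu_T]}{\ent[\mu_0]-\ent[\mu_T]}.
\end{align*}
This is the classical formula $1-t/T$, with time replaced by entropy. By \eqref{eq:order}, it is strictly smaller than $\theta$. The crossover between the two occurs at $m\asymp\log(1/\eps)$.

\begin{cor}\label{cor:cross}
Let $\rho=\mathcal N(0,aI_m)$, where $m$ may depend on $\eps$. As $\eps\to0$,
\begin{align*}
\sup_{\wt\mu_0\in\nbd,\ H(\mu_0,\wt\mu_0)\le\eps}\|\wt\varphi_t-\varphi_t\|_{L^2(\mu_0)}=
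\begin{cases}
\eps^{\theta(a,s)+o(1)}&\text{if } m/\log(1/\eps)\to0,\\
\eps^{\vartheta(-1/a,s)+o(1)}&\text{if } m/\log(1/\eps)\to\infty.
\end{cases}
\end{align*}
\end{cor}

The proof is given in Appendix~\ref{app:cross}.

\subsection{Example: Lipschitz scores}

For $L$-Lipschitz scores, the best dimension-free exponent lies between $\vartheta_L$ and $\vartheta_{L/2}$, and $\vartheta_{L/2}<e^{-Lt}$. Distinguishing the two distributions in \eqref{eq:bad} takes at least a constant times $\eps^{-2}$ samples. Consequently, learning $\varphi_t$ to a small accuracy $\alpha$ in $L^1(\mu_0)$ can require
\begin{align*}
n\ge(1/\alpha)^{2e^{Lt}}
\end{align*}
samples. This holds in dimension $O(\log(1/\alpha))$, even if the learner is told that the data distribution is one of two given candidates.

\subsection{Numerical example of exponents}

Table~\ref{tab} evaluates the formulas. The classical exponent is too pessimistic for normal data and too optimistic, in high dimension, for data with a valley.

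\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& $t=0.1$ & $t=0.25$ & $t=0.4$\\
\midrule
Shallow DAE & 1 & 1 & 1\\
Fixed dimension, $a=1$ & 0.861 & 0.616 & 0.296\\
High dimension, normal data, $a=1$ & 0.848 & 0.585 & 0.263\\
Classical exponent $1-t/T$ & 0.800 & 0.500 & 0.200\\
High dimension, $\kappa=0.9$ & 0.553 & 0.260 & 0.086\\
\bottomrule
\end{tabular}
\caption{H\"older exponents for $T=1/2$. A smaller exponent means greater sensitivity.}\label{tab}
\end{table}

\section{Discussion}

We quantified the sensitivity of the continuous DAE to its training data. In fixed dimension, the exponent is set by the tails, which limit how long a hidden oscillation can be. In high dimension, an oscillation can be spread over many coordinates, and the exponent is set by the curvature. Since the lower bounds compare two nearly indistinguishable distributions, they apply to every architecture and every training method.

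Some questions remain. We determined exponents, and not the factors $\eps^{o(1)}$. For Lipschitz scores, our two bounds differ by a factor of $2$ in $L$. Our estimator uses $T$ and a bound on the tails. It is also not a layerwise procedure, and we make no claim that a composition of empirically trained DAEs attains the optimal rate.

\appendix

\section{Hermite perturbations under the heat flow}\label{app:hermite}

In the appendices, $c$ and $C$ are positive constants that may change from line to line. They never depend on $\eps$, $n$, or a Hermite index.

Let $\psi_k$ be the orthonormal Hermite functions on $\RR$, given by
\begin{align*}
\Psi(u,\xi):=\sum_{k\ge0}\psi_k(u)\frac{\xi^k}{\sqrt{k!}}=\pi^{-1/4}\exp\Big(-\frac{u^2}{2}+\sqrt2\,u\xi-\frac{\xi^2}{2}\Big).
\end{align*}
We use three classical facts \citep{Szego75}. First, $|\psi_k|\le1$. Second, $\psi_k'$ and $u\psi_k$ are combinations of $\psi_{k\pm1}$ with coefficients of size at most $\sqrt{k+1}$. Third, locally uniformly in $u$,
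\begin{align}
\psi_k(u)=c\,k^{-1/4}\big[\cos(\sqrt{2k+1}\,u-k\pi/2)+o(1)\big]. \label{eq:cos}
\end{align}

Fix $0<a<\infty$. For $0<r\le1$, put
\begin{gather*}
\ell^2=\frac{a\sqrt{1+2a}}{1+a},\qquad q_r=\frac{ar}{(a+r)\ell^2},\qquad\lambda_r=\sqrt{\frac{1-q_r}{1+q_r}},\\
b_r=\frac{a}{(a+r)\ell\sqrt{1-q_r^2}},\qquad w_r(y)=\frac{\gamma_{a+r}(y)\,e^{q_rb_r^2y^2/2}}{\sqrt{1+q_r}}.
\end{gather*}
Here $q_r$ increases to $q_1=(1+2a)^{-1/2}<1$, and $\lambda_r=e^{-\artanh q_r}$ decreases. By \eqref{eq:theta},
\begin{align}
\lambda_s=\lambda_1^{\theta(a,s)}. \label{eq:lambda}
\end{align}

\begin{lem}\label{lem:hermite}
Let $f_k(z)=\gamma_a(z)\psi_k(z/\ell)$. Then
\begin{align*}
f_k*\gamma_r(y)=\lambda_r^k\,w_r(y)\,\psi_k(b_ry).
\end{align*}
Moreover, $w_r\le C\sqrt{\gamma_{a+r}}$ for $0<r\le1$, and $w_1=c\sqrt{\gamma_{a+1}}$.
\end{lem}

\begin{proof}
Let $0<q<1$, $\lambda=\sqrt{(1-q)/(1+q)}$ and $v=u/\sqrt{1-q^2}$. A Gaussian integral gives
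\begin{align*}
[\Psi(\cdot,\xi)*\gamma_q](u)=\frac{\pi^{-1/4}}{\sqrt{1+q}}\exp\Big(-\frac{(u-\sqrt2\xi)^2}{2(1+q)}+\frac{\xi^2}{2}\Big)=\frac{e^{qv^2/2}}{\sqrt{1+q}}\,\Psi(v,\lambda\xi).
\end{align*}
Comparing coefficients, $\psi_k*\gamma_q(u)=(1+q)^{-1/2}\lambda^ke^{qv^2/2}\psi_k(v)$. Next,
\begin{align*}
\gamma_a(z)\gamma_r(y-z)=\gamma_{a+r}(y)\,\gamma_{\ell^2q_r}\Big(z-\frac{ay}{a+r}\Big).
\end{align*}
So $f_k*\gamma_r(y)=\gamma_{a+r}(y)\,[\psi_k*\gamma_{q_r}]\big(ay/((a+r)\ell)\big)$, which proves the formula.

For the last assertions, $(a+r)q_rb_r^2=aq_r^2/(r(1-q_r^2))$. This is at most $1/2$ exactly when
\begin{align*}
\frac{r(r+2a)}{(a+r)^2}\le\frac{1+2a}{(1+a)^2}.
\end{align*}
The left side is $1-a^2/(a+r)^2$. Hence the inequality holds for $r\le1$, with equality at $r=1$.
\end{proof}

On $\RR^m$, we use the tensor products $\psi_\alpha$, $f_\alpha$ and $w_r$, where $\alpha$ is a multi-index. By the lemma,
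\begin{align}
\|f_\alpha*\gamma_r\|_{C^2(\RR^m)}\le C(1+|\alpha|)\lambda_s^{|\alpha|},\qquad s\le r\le1. \label{eq:C2}
\end{align}

\section{Proof of Theorem~\ref{thm:fixed}: upper bounds}\label{app:upper}

\paragraph{From densities to maps.}
By \eqref{eq:growth}, there is a ball $B^*$ that contains, up to time $t$, all trajectories that start in $B$, for all members of $\nbd$. There is $c_0>0$ such that $\wt p_r\ge c_0$ on $B^*$ for all these members and all $r\in[s,1]$.

Let $\wh p_r$, $s\le r\le1$, be a continuous family of functions with $\|\wh p_r\|_{C^2}\le C$. Let $\wh\varphi$ be the time-$t$ flow of the field $\nabla\wh p_r/\max(\wh p_r,c_0)$, where $r=1-2\tau$ at time $\tau$. This field is globally $C$-Lipschitz. On $B^*$, it differs from $\nabla\log\wt p_r$ by at most $C\|\wh p_r-\wt p_r\|_{C^1}$. Gronwall's inequality gives
\begin{align}
\|\wh\varphi-\wt\varphi_t\|_B\le C\sup_{s\le r\le1}\|\wh p_r-\wt p_r\|_{C^1}. \label{eq:gronwall}
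\end{align}
If $\wh p_r=p_r$, then $\wh\varphi=\varphi_t$ on $B$.

\paragraph{Expansion.}
Suppose first that the tail variance is finite. Since $\theta$ is continuous in $a$, we may increase $a$ slightly and assume that $0<a<\infty$ and $\int e^{|z|^2/2a}\dd\wt\rho\le C$ on $\nbd$. Expanding in the orthonormal basis $\ell^{-m/2}\psi_\alpha(z/\ell)$, we have
\begin{align}
\gamma_r(y-z)\gamma_a(z)=\ell^{-m}\sum_\alpha(f_\alpha*\gamma_r)(y)\,\psi_\alpha(z/\ell). \label{eq:kernel}
\end{align}
By \eqref{eq:C2}, the series converges uniformly. Integrating against the finite measure $\wt\rho/\gamma_a$ gives
\begin{align}
\wt p_r=\sum_\alpha\wt c_\alpha\,f_\alpha*\gamma_r,\qquad
\wt c_\alpha:=\ell^{-m}\int\frac{\psi_\alpha(z/\ell)}{\gamma_a(z)}\,\dd\wt\rho(z),\qquad|\wt c_\alpha|\le C_0. \label{eq:expand}
\end{align}
At $r=1$, this reads $\wt p_1/w_1=\sum_\alpha\wt c_\alpha\lambda_1^{|\alpha|}\psi_\alpha(b_1\,\cdot)$, which converges in $L^2$. By orthogonality,
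\begin{align}
\wt c_\alpha=\int\chi_\alpha\,\dd\wt\mu_0,\qquad\chi_\alpha(y):=b_1^m\lambda_1^{-|\alpha|}\,\frac{\psi_\alpha(b_1y)}{w_1(y)}. \label{eq:dual}
\end{align}
Put $Q(y)=e^{|y|^2/4(1+a)}$. Since $1/w_1=CQ$, we have
\begin{align}
|\chi_\alpha|+|\nabla\chi_\alpha|\le C(1+|\alpha|)\lambda_1^{-|\alpha|}Q,\qquad
\int Q^2\,\dd\wt\mu_0=C\int e^{|z|^2/2a}\,\dd\wt\rho\le C. \label{eq:chi}
\end{align}

\paragraph{Errors of the coefficients.}
For \eqref{eq:modulus}, let $\wh c_\alpha$ be the coefficients of $\rho$. For \eqref{eq:minimax}, let $\wh c_\alpha$ be the sample mean of $\chi_\alpha$, clipped to $[-C_0,C_0]$, and put $\eps=n^{-1/2}$. We claim that in each case
\begin{align}
\EE|\wh c_\alpha-\wt c_\alpha|\le C(1+|\alpha|)\min\{1,\eps\lambda_1^{-|\alpha|}\}. \label{eq:coef}
\end{align}
The first bound in the minimum follows from \eqref{eq:expand}. The second follows from \eqref{eq:chi} as follows. For the sample mean, use the variance. For $d=H$, use
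\begin{align*}
\Big|\int\chi_\alpha\,\dd(\mu_0-\wt\mu_0)\Big|\le H(\mu_0,\wt\mu_0)\Big(2\int\chi_\alpha^2\,\dd(\mu_0+\wt\mu_0)\Big)^{1/2}.
\end{align*}
For $d=W_2$, convexity of $Q$ gives
\begin{align*}
|\chi_\alpha(y)-\chi_\alpha(y')|\le C(1+|\alpha|)\lambda_1^{-|\alpha|}\,|y-y'|\,\big(Q(y)+Q(y')\big),
\end{align*}
and we apply the Cauchy--Schwarz inequality under an optimal coupling.

Set $\wh p_r=\sum_\alpha\wh c_\alpha f_\alpha*\gamma_r$, which is bounded in $C^2$ by \eqref{eq:C2}. Let $0<\theta'<\theta$. From \eqref{eq:gronwall}, \eqref{eq:coef} and $\min\{1,x\}\le x^{\theta'}$,
\begin{align*}
\EE\|\wh\varphi-\wt\varphi_t\|_B\le C\eps^{\theta'}\sum_\alpha(1+|\alpha|)^2\big(\lambda_s\lambda_1^{-\theta'}\big)^{|\alpha|}.
\end{align*}
The sum is finite by \eqref{eq:lambda}. This proves both upper bounds.

\paragraph{The case $a=\infty$.}
Replace the coefficients by the characteristic function
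\begin{align*}
\wt c(\xi)=\int e^{i\xi\cdot z}\dd\wt\rho=e^{|\xi|^2/2}\int e^{i\xi\cdot y}\dd\wt\mu_0 .
\end{align*}
Define $\wh c(\xi)$ as before, with projection onto the unit disc in place of clipping. Then $\EE|\wh c-\wt c|\le C(1+|\xi|)\min\{1,\eps e^{|\xi|^2/2}\}$. Take $\wh p_r(y)=(2\pi)^{-m}\int\wh c(\xi)e^{-i\xi\cdot y-r|\xi|^2/2}\dd\xi$. By \eqref{eq:gronwall}, the error is at most $C\eps^{\theta'}\int(1+|\xi|)^2e^{-(s-\theta')|\xi|^2/2}\dd\xi$, and the integral is finite for $\theta'<s$. \qed

\section{Proof of Theorem~\ref{thm:fixed}: lower bounds}\label{app:lower}

By (T2) and continuity of $\theta$, we may assume that $0<a<\infty$ and
\begin{align*}
\rho\ge1_{|z_1|>R}\,\gamma_a(z_1)\,\dd z_1\,\eta(\dd z').
\end{align*}
The number $R$ may be increased at will. We use the following special case of the spectral inequality for thick sets \citep[Theorem~2.1]{BJP21}. If $\Omega\subset\RR$ is the complement of a bounded interval, there is $C$ such that
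\begin{align}
\|v\|_{L^2(\RR)}\le Ce^{C\sqrt N}\|v\|_{L^2(\Omega)}\quad\text{for all $N$ and all } v\in E_N:=\mathrm{span}\{\psi_0,\dots,\psi_N\}. \label{eq:spectral}
\end{align}

\paragraph{The perturbation.}
Let $k$ be large and odd, let $\Omega=\{|u|>R/\ell\}$, and let $P$ be the orthogonal projection onto $E_{2k}$. By \eqref{eq:spectral}, the operator $v\mapsto P(1_\Omega v)$ is positive definite on $E_{2k}$, and its inverse has norm at most $Ce^{C\sqrt k}$. Let $v$ solve $P(1_\Omega v)=\psi_k$. By uniqueness, $v$ is odd. Also $\|v\|_\infty\le\sqrt{2k+1}\,\|v\|_{L^2}\le Ce^{C\sqrt k}$, and
\begin{align*}
1_\Omega v=\psi_k+\sum_{j>2k}e_j\psi_j,\qquad|e_j|\le Ce^{C\sqrt k}.
\end{align*}
Put $\delta_k=e^{-k^{2/3}}$, $G(z_1)=\delta_k\,(1_\Omega v)(z_1/\ell)$, and
\begin{align*}
\wt\rho=\rho+G(z_1)\gamma_a(z_1)\,\dd z_1\,\eta(\dd z').
\end{align*}
Since $G$ is odd and $\|G\|_\infty\to0$, we have $\wt\mu_0\in\nbd$ for large $k$. Write $\eta_r=\eta*\gamma_r$. For $r\in\{s,1\}$, Lemma~\ref{lem:hermite} gives
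\begin{align}
(\wt p_r-p_r)(y)=\delta_k\lambda_r^k\,w_r(y_1)\,\eta_r(y')\,\big[\psi_k(b_ry_1)+R_{k,r}(y_1)\big]. \label{eq:diff}
\end{align}
Here $R_{k,r}=\sum_{j>2k}e_j\lambda_r^{j-k}\psi_j(b_r\,\cdot)$ is $O(e^{-ck})$ in both $L^\infty$ and $L^2$.

\paragraph{The data are close.}
Under the prior $\gamma_a$, the posterior of $z_1$ given $y_1$ is normal with a fixed variance. It therefore gives mass at least some $c_1>0$ to $\{|z_1|>R\}$. Thus $p_1\ge\sigma:=c_1\gamma_{a+1}(y_1)\eta_1(y')$. By \eqref{eq:diff} and $w_1=c\sqrt{\gamma_{a+1}}$,
\begin{align}
H(\mu_0,\wt\mu_0)^2\le\int\frac{(\wt p_1-p_1)^2}{\sigma}\le C\lambda_1^{2k}. \label{eq:close}
\end{align}
For $W_2$, write $\wt p_1-p_1=h(y_1)\sigma$, where $|h|\le\|G\|_\infty/c_1\le1$ for large $k$. Leave $p_1-\sigma$ in place, and transport $\sigma$ to $(1+h)\sigma$ along the first axis. The inequality of \citet{Talagrand96} states that $W_2(\nu,\gamma_b)^2\le2b\,\mathrm{KL}(\nu\|\gamma_b)$, and $\mathrm{KL}((1+h)\gamma_b\|\gamma_b)\le\int h^2\gamma_b$. With $b=a+1$ and \eqref{eq:close}, this gives $W_2(\mu_0,\wt\mu_0)^2\le C\lambda_1^{2k}$.

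\paragraph{The maps are far apart.}
Fix a nonzero smooth function $\zeta\ge0$ with compact support in the open set $\varphi_t(\mathrm{int}\,B)$. As $k\to\infty$, $\wt p_r\to p_r$ in $C^1$, uniformly for $r\in[s,1]$. Hence the scores and the inverse flows converge locally uniformly. In particular, $\wt\varphi_t^{-1}(\mathrm{supp}\,\zeta)\subset B$ for large $k$.

Let $F(y)=\zeta(y)\psi_k(b_sy_1)$, so that $\|F\|_\infty\le C$ and $\Lip(F)\le C\sqrt k$. By \eqref{eq:diff}, \eqref{eq:cos} and the Riemann--Lebesgue lemma,
\begin{align*}
\int F\,\dd(\wt\mu_t-\mu_t)\ge c\,k^{-1/2}\delta_k\lambda_s^k.
\end{align*}
Apply \eqref{eq:test} with $A=B$. The term $\|\wt\mu_0-\mu_0\|_{L^1}\le2H\le C\lambda_1^k$ is negligible, because $\lambda_1<\lambda_s$. We obtain
\begin{align}
\|\wt\varphi_t-\varphi_t\|_B\ge\int_B|\wt\varphi_t-\varphi_t|\,\dd\mu_0\ge c\,k^{-1}\delta_k\lambda_s^k. \label{eq:far}
\end{align}
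Choose the least odd $k$ for which the bounds $C\lambda_1^k$ on $H$ and $W_2$ are at most $\eps$. By \eqref{eq:lambda}, the right side of \eqref{eq:far} is $\eps^{\theta+o(1)}$. This proves \eqref{eq:modulus}.

For \eqref{eq:minimax}, we use Le Cam's two-point argument with $\eps=1/(2\sqrt n)$. Then $H(\mu_0^{\otimes n},\wt\mu_0^{\otimes n})\le1/2$, so $\int\min(\mu_0^{\otimes n},\wt\mu_0^{\otimes n})\ge1/2$. By the triangle inequality, the risks of any estimator at $\mu_0$ and $\wt\mu_0$ sum to at least $\frac12\|\wt\varphi_t-\varphi_t\|_B\ge n^{-\theta/2+o(1)}$. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

The first part follows \citet{KP21}. Put
\begin{align*}
h_\tau=\frac{\wt\mu_\tau}{\mu_\tau}-1,\qquad
\mathcal A=\triangle+\nabla\log\mu_\tau\cdot\nabla,\qquad
N(\tau)=\int h_\tau^2\,\dd\mu_\tau,\qquad D(\tau)=\int|\nabla h_\tau|^2\,\dd\mu_\tau.
\end{align*}
Then $|h_\tau|\le1/2$ and $\partial_\tau h=\triangle h-2\mathcal Ah$. Gaussian convolution is injective, so we may assume that $N>0$.

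Each ratio $\partial^\alpha\mu_\tau/\mu_\tau$ or $\partial^\alpha\wt\mu_\tau/\mu_\tau$ is the conditional expectation of a polynomial in the Gaussian noise times a bounded function. These ratios therefore lie in every $L^q(\mu_\tau)$ with $q<\infty$, locally uniformly for $\tau<1/2$. All integrands below are polynomials in these ratios, which justifies the differentiations and the integrations by parts.

We use the integrated Bochner formula $\int(\mathcal Ah)^2\dd\mu_\tau=\int(\|\nabla^2h\|_{\mathrm{HS}}^2-\nabla h\cdot\nabla^2\log\mu_\tau\nabla h)\,\dd\mu_\tau$. Direct calculation gives $N'=2D$ and
\begin{align*}
D'&=4\int(\mathcal Ah)^2\dd\mu_\tau-2\int\|\nabla^2h\|_{\mathrm{HS}}^2\,\dd\mu_\tau\\
&=2\int(\mathcal Ah)^2\dd\mu_\tau-2\int\nabla h\cdot\nabla^2\log\mu_\tau\nabla h\,\dd\mu_\tau
\ \ge\ \frac{2D^2}{N}-2\Lambda D.
\end{align*}
The last step applies the Cauchy--Schwarz inequality to $D=-\int h\,\mathcal Ah\,\dd\mu_\tau$. Hence $(D/N)'\ge-2\Lambda D/N$. Equivalently, $\log N$ is a convex function of the variable $\int_0^\tau\exp(-2\int_0^{\tau'}\Lambda)\,\dd\tau'$. Since $N\le1$ on $[0,1/2)$, and $N(0)\le(1+\sqrt{3/2})^2H^2\le5H^2$, we get
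\begin{align}
N(t)\le N(0)^{\vartheta_\Lambda}\le5H^{2\vartheta_\Lambda}. \label{eq:N}
\end{align}

Now let $e(\tau)=|\wt\varphi_\tau(x)-\varphi_\tau(x)|$. The Hessian bound gives $e'\le\Lambda e+|\nabla\log(1+h_\tau)|(\wt\varphi_\tau(x))$ for almost every $\tau$. The last term has squared $L^2(\wt\mu_0)$ norm $\int|\nabla h_\tau|^2(1+h_\tau)^{-1}\dd\mu_\tau\le2D=N'$. Also $\int_0^t\sqrt{N'}\,\dd\tau\le\sqrt{N(t)/2}$ and $\mu_0\le2\wt\mu_0$. The inequalities of Gronwall and Minkowski now yield
\begin{align}
\|\wt\varphi_t-\varphi_t\|_{L^2(\mu_0)}\le e^{\int_0^t\max(\Lambda,0)}\sqrt{N(t)}. \label{eq:mapN}
\end{align}
Combine this with \eqref{eq:N}. \qed

\section{Proof of Theorem~\ref{thm:examples}}\label{app:examples}

For a measure $\rho$, let $K_ru=((u\rho)*\gamma_r)/(\rho*\gamma_r)$ be the posterior mean of $u$. The operator $K_r$ is a contraction from $L^2(\rho)$ to $L^2(\rho*\gamma_r)$, and $\|\cdot\|$ denotes the norm of the appropriate space. Under product measures, $K_r$ acts on each factor separately. We first turn one function of one variable into a high-dimensional example.

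\begin{lem}\label{lem:seed}
Let $\rho_1$ be an even probability density on $\RR$, and let $u\in L^2(\rho_1)$ be odd and nonzero. Put $\beta_r=\|K_ru\|/\|u\|$, and suppose that $0<\beta_1<\beta_s<1$. Then, for every $\delta>0$, there is $C$ such that \eqref{eq:bad} holds with $\vartheta=\log\beta_s/\log\beta_1$, for all small $\eps$ and all $m\ge C\log(1/\eps)$.
\end{lem}

\begin{proof}
Normalize $\|u\|=1$. Fix an odd integer $J$ so large that
\begin{align}
\beta_s^J/6>\max\{\beta_1^J,\ \beta_1^{J(\vartheta+\delta)}\}. \label{eq:J}
\end{align}
The function $U=u^{\otimes J}$ is odd, with $\|U\|=1$ and $\|K_rU\|=\beta_r^J$. Write $z$ for a sample from a power of $\rho_1$, and $y_r$ for its corruption by noise of variance $r$. By approximating $K_sU/\|K_sU\|$, choose an odd $V\in C_c^\infty(\RR^J)$ with $\EE V(y_s)^2=1$ and $\EE[U(z)V(y_s)]\ge\beta_s^J/2$.

Next we replace $U$ and $V$ by bounded functions. On $M$ blocks of $J$ coordinates, define
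\begin{align*}
G(z)=\sin\Big(\frac1{\sqrt M}\sum_{b=1}^MU(z^{(b)})\Big),\qquad
F(y)=\sin\Big(\frac1{\sqrt M}\sum_{b=1}^MV(y^{(b)})\Big).
\end{align*}
A standard normal pair $(X,X')$ with correlation $\varrho\in[0,1]$ satisfies
\begin{align*}
\EE[\sin X\sin X']=e^{-1}\sinh\varrho\in[\varrho/e,\ \varrho/2].
\end{align*}
Let $z'$ be a conditionally independent copy of $z$ given $y_1$. Then $\|K_1G\|^2=\EE[G(z)G(z')]$. The pairs $(U(z^{(b)}),U(z'^{(b)}))$ are independent and identically distributed, and they are centered with unit variances and correlation $\beta_1^{2J}$. Apply the bivariate central limit theorem to these pairs, and to the pairs $(U(z^{(b)}),V(y_s^{(b)}))$. It shows that we can fix $M$ with
\begin{align*}
\|K_1G\|\le\beta_1^J,\qquad\EE[G(z)F(y_s)]\ge\beta_s^J/6.
\end{align*}

Let $N$ be the least integer with $\beta_1^{JN}\le\eps$, and let $m\ge JMN$. Define $g=\frac12G^{\otimes N}$ and $F_N=F^{\otimes N}$ on the first $JMN$ coordinates. Then $|g|\le1/2$, and $g$ has mean zero because $G$ is odd. So $g$ defines a member of $\nbd$. Both $H(\mu_0,\wt\mu_0)$ and $\|\wt\mu_0-\mu_0\|_{L^1}$ are at most $\|K_1g\|\le\beta_1^{JN}\le\eps$. On the other hand, $|F_N|\le1$, $\Lip(F_N)\le\sqrt N\Lip(F)$, and
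\begin{align*}
\int F_N\,\dd(\wt\mu_t-\mu_t)=\EE[g(z)F_N(y_s)]\ge\tfrac12(\beta_s^J/6)^N.
\end{align*}
By \eqref{eq:test} with $A=\RR^m$ and \eqref{eq:J}, we conclude that for large $N$
\begin{align*}
\|\wt\varphi_t-\varphi_t\|_{L^1(\mu_0)}\ge cN^{-1/2}(\beta_s^J/6)^N\ge\eps^{\vartheta+\delta}. \tag*{\qedhere}
\end{align*}
\end{proof}

It remains to find pairs $(\rho_1,u)$ for which $\log\beta_s/\log\beta_1$ is arbitrarily close to the claimed exponent.

\paragraph{Case (a), $\kappa\le0$.}
For $\kappa<0$, take $\rho_1=\gamma_{-1/\kappa}$ and $u(z)=z$. Then $\beta_r=(1-\kappa r)^{-1/2}$, as required. For $\kappa=0$, use these examples with $\kappa\uparrow0$.

\paragraph{Case (a), $0<\kappa<1$.}
Start with the infinite measure $\rho_\infty(z)=e^{\kappa z^2/2}$ and the function $u(z)=ze^{-\kappa z^2/2}$. Then
\begin{align*}
(u\rho_\infty)*\gamma_r(y)=y,\qquad\rho_\infty*\gamma_r(y)=(1-\kappa r)^{-1/2}e^{\kappa y^2/2(1-\kappa r)}.
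\end{align*}
It follows that $\beta_r=1-\kappa r$. Since $K_r$ is a contraction, truncating $u$ to a long interval $[-R_0,R_0]$ changes $\beta_s$ and $\beta_1$ arbitrarily little. Keep the name $u$ for the truncation. For $R\ge R_0$, consider the finite measures
\begin{align*}
\rho_R(z)=\exp\big(\kappa z^2/2-\kappa\max(|z|-R,0)^2\big).
\end{align*}
The function $\log\rho_R$ is $C^1$, with second derivative $\pm\kappa$. The measures $\rho_R$ agree with $\rho_\infty$ on the support of $u$, and they increase to $\rho_\infty$. Hence
\begin{align*}
\|K_ru\|^2=\int\frac{((u\rho_\infty)*\gamma_r)^2}{\rho_R*\gamma_r}
\end{align*}
converges to its value for $\rho_\infty$, the integrand at $R=R_0$ being an integrable majorant. Take $R$ large, and let $\rho_1$ be $\rho_R$ normalized to mass one. The normalization does not change $\beta_r$.

\paragraph{Case (b).}
Let $v\ge1/L$ and $d=v\sqrt L$. Take $\rho_1=\frac12\mathcal N(d,v)+\frac12\mathcal N(-d,v)$ and $u(z)=\tanh(dz/v)$. Then
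\begin{align*}
\rho_1*\gamma_r(y)=e^{-d^2/2(v+r)}\gamma_{v+r}(y)\cosh\frac{dy}{v+r},\qquad K_ru(y)=\tanh\frac{dy}{v+r}.
\end{align*}
The second derivative of $\log(\rho_1*\gamma_r)$ lies in $[-1/v,L]$, so the score of every power is $L$-Lipschitz. Moreover, $\beta_r^2=(1-e_r)/(1-e_0)$, where
\begin{align*}
e_r:=1-\|K_ru\|^2=e^{-d^2/2(v+r)}\int\gamma_{v+r}(y)\sech\frac{dy}{v+r}\,\dd y.
\end{align*}
As $v\to\infty$, the integral is asymptotic to $\sqrt{\pi/(2Lv)}$ for each $r$. So $e_0\to0$ and $e_r/e_0\to e^{Lr/2}$. Therefore $0<\beta_1<\beta_s<1$ for large $v$, and
\begin{align*}
\frac{\log\beta_s}{\log\beta_1}\to\frac{e^{Ls/2}-1}{e^{L/2}-1}=\vartheta_{L/2}. \tag*{\qed}
\end{align*}

\section{Proof of Corollary~\ref{cor:cross}}\label{app:cross}

The second case follows from Theorems~\ref{thm:free} and~\ref{thm:examples}(a).

For the lower bound in the first case, take the one-dimensional example of \eqref{eq:far} and append independent normal coordinates. The Hellinger distance does not change. The continuous DAE of a product measure acts coordinatewise, so the difference of the maps does not change either.

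For the upper bound, we track the dimension in Appendix~\ref{app:upper}; now $C$ is independent of $m$. The Cauchy--Schwarz inequality with weight $1+u^2$ gives $\|\psi_k\|_{L^1}\le C(k+1)$. So \eqref{eq:kernel} converges in $L^1(\dd z)$, and we may integrate it against the bounded function $g$. This gives $\wt p_r-p_r=\sum_\alpha c_\alpha f_\alpha*\gamma_r$ with $c_\alpha=\ell^{-m}\int g(z)\psi_\alpha(z/\ell)\,\dd z$. With $N$ as in Appendix~\ref{app:free}, this formula and orthogonality at $r=1$ give
\begin{align*}
|c_\alpha|\le C^m\prod_{i=1}^m(\alpha_i+1),\qquad|c_\alpha|\le C^m\lambda_1^{-|\alpha|}\sqrt{N(0)}.
\end{align*}
By Lemma~\ref{lem:hermite}, $\|(f_\alpha*\gamma_s)/\sqrt{\gamma_{a+s}}\|_{L^2}\le C^m\lambda_s^{|\alpha|}$. Interpolating between the two bounds on $c_\alpha$, we obtain for $0<\theta'<\theta$
\begin{align*}
\sqrt{N(t)}\le N(0)^{\theta'/2}\Big[C\sum_{k\ge0}(k+1)\big(\lambda_s\lambda_1^{-\theta'}\big)^k\Big]^m\le C^m\eps^{\theta'}.
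\end{align*}
If $m=o(\log(1/\eps))$, then $C^m=\eps^{o(1)}$. Inequality \eqref{eq:mapN} with $\Lambda=0$ completes the proof. \qed

\end{document}
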